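# Hybrid Chunk Selection Is Order-Optimal in Large P2P Streaming Networks, Without the Mean-Field Assumption

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the standard random-pull model of peer-to-peer (P2P) live streaming, each of $M$ peers downloads at most one chunk per slot from a random contact, and the stream advances by one chunk per slot. Ying, Srikant and Shakkottai showed that a hybrid of the rarest-first and greedy policies needs only a logarithmic buffer, using mean-field equations that treat peers and buffer positions as independent. We analyze the finite stochastic system itself, in steady state, on a full mesh without churn or upload limits. For all large $M$ and every miss probability $1-q\le 1/2$, we prove that their hybrid needs a buffer of at most $\log_2M+O(\log\frac1{1-q})$. No policy can improve the first term or the order of the second. A fixed switch point gives this guarantee if and only if it stays within a constant of $\log_2M$. We also give a parameter-free hybrid with the same guarantee. In contrast, rarest-first needs a buffer polynomial in $\frac1{1-q}$, and so does greedy when $\frac1{1-q}$ is at most a small power of $M$.

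## I. INTRODUCTION

A peer in a mesh-based streaming system repeatedly contacts another peer and pulls one chunk that it lacks. Pulling the newest chunk (*rarest-first*) helps that chunk to multiply. Pulling the oldest (*greedy*) protects the next playout deadline. This choice determines the buffer size needed for smooth playout, and hence how far viewers lag behind the live event.

Zhou, Chiu and Lui [1] introduced a model for this problem and proposed mixing the two rules, with an adaptive algorithm for the switch point. Ying, Srikant and Shakkottai [2] quantified the gain. For a skip-free playout probability $q$ in a large network, they found that each pure rule needs a buffer of order at least $\frac1{1-q}$. Their hybrid needs at most about $3.1\log_2M+O(\log\frac1{1-q})$.

These are theorems about a deterministic recursion, derived by assuming that all buffer positions of all peers are independent. The assumption is hard to justify where it matters most. The stream uses all of the download capacity, so every fruitless contact eventually costs a chunk. An exponentially small miss probability therefore requires that two buffers be nested only with exponentially small probability. The recursion gets this by multiplying probabilities over positions. In the real system, peers copy from each other, and the number of chunks in a buffer almost never changes.

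Zhao, Lui and Chiu [3] track whole buffer states in a large-population limit, and observe that the best priority orders favor the two ends of the buffer. Mixed policies on random graphs are studied by mean-field methods in [4]. Other analytical results concern different mechanisms. The INTERLEAVE protocol of Sanghavi, Hajek and Massoulié [5] alternates pushes of new pieces with pulls of old ones, and is proved to attain a constant fraction of the full rate. Bonald et al. [6] obtain the optimal rate, and the optimal delay up to an additive term, for a push scheme. Kim and Srikant [7] obtain logarithmic delay on a fixed overlay at rates below capacity. We know of no earlier proof that the hybrid policy has a logarithmic buffer in the stochastic system of [1], [2]. This paper gives one, and determines which fixed switch points work.

*Main results*

Let $m$ be the buffer size, and let $\log$ denote the logarithm to base 2. All results concern the finite Markov chain of Section II in steady state.

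- We prove that, for all large $M$ and all $m$, the hybrid policy of [2] satisfies
$$1-q\le Ce^{-c(m-\log M)}, \tag{1}$$
where $C,c>0$ do not depend on $M$ or $m$. Every policy has $1-q\ge\frac18 4^{-(m-\log M)}$ when $m\geq\log M$. The hybrid's buffer requirement is thus $\log M+\Theta(\log\frac1{1-q})$ for $q$ near 1.

- We prove (1) for a *self-tuning* hybrid: take the contact's newest chunk if it is newer than all of your own, and otherwise take the oldest useful chunk. This rule needs no knowledge of $M$ or $q$.

- For $q>1/2$, rarest-first needs $m-\log M+2\ge c(1-q)^{-1/3}$, and greedy needs $m-\log M+2\ge c\min\{(1-q)^{-1/15},M^{1/62}\}$. We do not claim that these exponents are sharp.

- A hybrid with a fixed switch point $n(M)$ satisfies (1) if and only if $n(M)-\log M$ is bounded.

## II. BACKGROUND AND MODEL

We use the system that [1], [2] approximate and that [2] simulates. There are $M\ge6$ peers, each with buffer positions $1,\dots,m$. Time $t$ is the start of slot $t$, and chunk $\chi$ is then in position $t-\chi+1$. Small positions thus hold new chunks. Slot $t$ proceeds as follows, with all random choices independent.

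1. The server gives chunk $t+1$ to a uniformly chosen peer. This peer is *served*, and it downloads nothing else in the slot.
2. Each peer $u$ draws a contact $w_t(u)$ uniformly from the other peers. Its *difference set* consists of the chunks in positions $1,\dots,m-1$ that the contact holds and $u$ lacks at time $t$. An unserved peer downloads one chunk of this set, or *stalls* if the set is empty.
3. The chunk in position $m$ is played and discarded. A peer that lacks it *misses*.

Uploads are not limited. A policy selects the chunk to download as a function of the two peers' identities and the current buffers.

The buffers form a finite Markov chain, which we run under an arbitrary stationary distribution. This covers expected long-run averages from every initial state. We write $1-q$ for the miss probability averaged over peers, $\mathcal F_t$ for the history up to time $t$, and $N=\lfloor\log M\rfloor$.

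A *switch rule* assigns to each peer a number $n_t(u)$, determined by $u$ and the buffers at time $t$. The peer downloads the newest chunk of its difference set if that chunk's position is at most $n_t(u)$, and the oldest otherwise. Three cases are of particular interest.

1. **Rarest-first:** $n_t(u)\ge m-1$.
2. **Greedy:** $n_t(u)=0$.
3. **Fixed switch point $n$:** $n_t(u)=n$.

A peer holds a given chunk after a slot only if it or its contact held the chunk before, apart from the server's first copy. Induction gives, for every policy and every peer $u$,
$$\mathbb P(u\text{ holds position }i)\le 2^{i-1}/M. \tag{2}$$

## III. INSIGHTS FROM A CONSERVATION LAW

Our starting point is a level-crossing identity of the kind used in queueing theory. Let $K_t(u)$ be the number of chunks that $u$ holds.

*Lemma 1:* Under any policy, each peer stalls and misses with equal probability. Moreover, for every integer $j$,
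$$\mathbb P(u\text{ misses in slot }t,\ K_t(u)\le j)\le\mathbb P(u\text{ stalls in slot }t,\ K_t(u)\le j+1).$$

*Proof:* We have $K_{t+1}-K_t=\mathbf 1\{\text{miss}\}-\mathbf 1\{\text{stall}\}$, which gives the first claim. Stationarity of $\min(K_t,j+1)$ gives
$$\mathbb P(\text{miss, no stall},\ K_t\le j)=\mathbb P(\text{stall, no miss},\ K_t\le j+1).$$
Now add the slots in which both events occur. ∎

The lemma suggests why a hybrid should work. A peer with many holes should rarely stall, because the rarest-first stage gives different chunks to different peers. By Lemma 1, such a peer then rarely misses. A peer with few holes should rarely miss because little competes for its greedy downloads.

Two difficulties remain. Some chunks leave the rarest-first stage with very few copies. Also, a peer with few holes relies on other peers, which may have many holes, to multiply those copies. Section V resolves both.

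## IV. LOWER BOUNDS ON THE BUFFER SIZE REQUIREMENT

The first bound is the familiar slow start of pull gossip [8].

*Lemma 2:* Every policy satisfies $1-q\ge\frac12\,4^{-\max(m-N,0)}$.

*Proof:* For $m\le N$, use (2). Otherwise, nobody contacts a chunk's first holder in its first $m-N$ slots with probability at least $4^{-(m-N)}$. Given this event, the expected number of holders at playout is at most $2^{N-1}\le M/2$. ∎

For the pure policies, we show that frequent near-stalls force actual stalls.

*Lemma 3:* For each peer $u$, let $\chi(u)$ be a chunk determined by the state at time $t$. Let $a(u)$ be the fraction of possible contacts for which the difference set of $u$ is exactly $\{\chi(u)\}$. If $\bar a$ is the average of $\mathbb E\,a(u)$ over $u$, then $1-q\ge\bar a^3/2$.

*Proof:* Let $V$ be this set of contacts, and put $v=w_{t+1}(u)$. With conditional probability $a(u)^3$, we have
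$$w_t(u)\in V,\qquad v\in V,\qquad w_t(v)\in V\cup\{u\}.$$
With further probability at least $1-3/M\ge1/2$, neither $u$ nor $v$ is served in slot $t$, and $u$ is not served in slot $t+1$. Then $u$ obtains $\chi(u)$ in slot $t$ and stalls in slot $t+1$. Apply Lemma 1 and Jensen's inequality. ∎

In the next two theorems, $m\ge N$ and $\Lambda=m-N+1$.

### A. Rarest-first policy

*Theorem 4:* Under rarest-first, $1-q\ge 1/(128\Lambda^3)$.

*Proof:* Let $\chi(u)$ be the oldest chunk in positions $1,\dots,m$ that $u$ lacks, with $a(u)=0$ if there is none. Rarest-first downloads this chunk only when it is the whole difference set.

By (2), $u$ lacks position $N$ with probability at least $1/2$. In that case, it downloads or misses its oldest missing chunk within $\Lambda$ slots. Hence $\Lambda(\bar a+1-q)\ge1/2$. One of $\bar a$ and $1-q$ is at least $1/(4\Lambda)$, and Lemma 3 finishes the proof. ∎

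### B. Greedy policy and early switch points

*Theorem 5:* There is an absolute constant $c_0>0$ such that every fixed switch point $0\le n\le N-62\log(2\Lambda)$ gives $1-q\ge c_0\Lambda^{-15}$.

*Proof:* We may assume $q\ge3/4$. Put
$$j=N-\lceil60\log(2\Lambda)\rceil,\qquad w=m-j,\qquad \alpha=\frac1{60w^3}.$$
Then $j>n+1$, $w\le122\Lambda$ and $2^j/M\le\alpha^2$.

Call the chunks numbered $1,2,\dots$ *fresh*. For $1\le t\le m$, let $MT_t$ be the number of copies of fresh chunks at time $t$, and set $T_0=1/M$. By (2), $\mathbb ET_t\le2^t/M$. Let $\tau$ be the first time at which $T_t\ge\alpha$, or $m$ if there is none.

Since $q\ge3/4$, we have $\mathbb P(T_m\ge1/2)\ge1/2$. So the expected number of fresh copies created in the slots $j\le t<\tau$ is at least $\alpha/2-\alpha^2$ per peer. We divide these copies into three kinds.

The first kind is delivered by the server or downloaded in a position below $j$. By (2), these contribute at most $w\alpha^2$.

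The second kind is downloaded from a peer holding at least two fresh chunks. A peer gains a fresh chunk in slot $s$ with conditional probability at most $3T_s$. It therefore gains two before $\tau$ with probability at most
$$\sum_{s=0}^{m-1}3\,\mathbb E[T_s;s<\tau]\cdot3\alpha(m-s)\le9\alpha\left(\alpha w^2+\alpha^2(w+2)\right)\le10\alpha^2w^2 .$$
Each peer is contacted once per slot on average, so this kind contributes at most $10\alpha^2w^3$.

The remaining copies thus contribute at least $\alpha/2-12\alpha^2w^3\ge\alpha/4$. Each is the oldest chunk of its difference set, since its position exceeds $n$. It is also the newest, since it is the contact's only fresh chunk.

There are $w$ slots and $w$ possible positions. Hence, for some fixed position, the quantity $\bar a$ of Lemma 3 is at least $\alpha/(4w^2)=1/(240w^5)$. That lemma gives the result. ∎

## V. HYBRID POLICY

Let $\nu_t(u)$ be the position of the newest chunk held by $u$, or $m+1$ if its buffer is empty.

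**Hybrid Policy:** For an integer $B\ge1$, a switch rule is *$B$-centered* if it always satisfies
$$\min\{\nu_t(u)-1,\ N-B\}\le n_t(u)\le\max\{\nu_t(u)-1,\ N+B\}.$$

This class contains every fixed switch point within $B$ of $N$, even if different peers use different ones. It also contains the self-tuning rule $n_t(u)=\nu_t(u)-1$. That rule combines newest-version gossip [9] with greedy repair, in the spirit of INTERLEAVE [5].

The class contains the policy $h_\epsilon$ of [2] for each fixed $\epsilon\in(0,1)$, with $B$ depending on $\epsilon$. That policy switches at the first $i$ with $p(i)>\epsilon$, where $p(1)=1/M$ and $p(i+1)=p(i)(1+(1-p(i))^2)$. We have $p(i)\le2^{i-1}/M$, while $1/p(i+1)\le1/(2p(i))+1$ gives $p(N+2)\ge1/3$. From there, $p$ grows by a factor of at least $1+(1-\epsilon)^2$ per step until it exceeds $\epsilon$. The switch point is therefore $N+O_\epsilon(1)$.

*Theorem 6:* For every $B$ there are $C,c,M_0>0$ with the following property. For all $M\ge M_0$, all $m\ge2$, every $B$-centered switch rule and every stationary distribution, each peer misses with probability at most $Ce^{-c(m-\log M)}$.

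*Corollary 7:* The fixed switch points $n(M)$ satisfy (1), for some $C,c>0$, all large $M$ and all $m$, if and only if $n(M)-\log M$ is bounded.

*Proof:* Sufficiency is Theorem 6. Suppose that the difference is unbounded. Then, for each $\Lambda$, Theorem 4 or Theorem 5 applies with $m=N+\Lambda-1$ for arbitrarily large $M$. For large $\Lambda$, their bounds contradict (1). ∎

**Remark:** Theorem 6 also gives playout with no skips at all. For each $A$, a buffer of size $O_A(\log M)$ ensures that, with probability at least $1-1/M$, no peer misses during a given $M^A$ slots.

### A. The rarest-first stage

Throughout, $M$ is large in terms of the constants being used. Put $n=N+B$ and $L=m-n$. The *tail* consists of positions $n+1,\dots,m$, and a peer's *holes* are the tail chunks it lacks. Say that $v$ is *open* to $u$ if $u$ holds a chunk in positions $1,\dots,n$ and $v$ holds none.

We use an auxiliary integer $b\ge B$, which will vary between steps of the proof. Put $n_0=N-b$ and $k=n-n_0$. A chunk is *young* if its position is at most $n_0$, and a peer is *clear* if it holds no young chunk. At time $t$, define:

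- $x_t$, the fraction of peers that are not clear;
- $Y_t$ and $Y'_t$, the sets of peers whose newest chunk is in position $n_0$ and $n_0-1$, respectively;
- $\hat y_t=\max(|Y_t|,1)/M$.

The definition of a $B$-centered rule gives three facts about an unserved peer $u$.

- **(F1)** If its contact's newest chunk is young and newer than all of its own, then $u$ downloads that chunk.
- **(F2)** If its contact is open to it, any chunk that $u$ downloads is the oldest of the difference set.
- **(F3)** If $u$ downloads a tail chunk older than its own newest chunk, that chunk is the oldest of the difference set.

We also need a *perturbed system*. In each slot, at most two clear peers, chosen on the basis of the past, are exempt from the usual rules. The server chooses uniformly among the other peers, and the exempt peers use any contacts that keep them clear.

The following lemmas are proved in the Appendix.

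*Lemma 8:* For each $b$ there are $\theta,C>0$ such that, in the original or any perturbed system, every finite set $J$ of times satisfies
$$\mathbb E\prod_{t\in J}\hat y_t^{-\theta}\le C^{|J|}.$$

For a sequence of sets of peers $S_t$ on a time window, call the first time a *restart*. Also call $t$ a restart unless $S_t$ arises from $S_{t-1}$ by adding peers (possibly none) that downloaded a tail chunk from a member of $S_{t-1}$ in slot $t-1$.

*Lemma 9:* For each $\eta\in(0,1/4]$ there are $b\ge B$, $\delta\in(0,1)$ and $C,c>0$ such that, on any window of $T$ consecutive times, each statement below fails with probability at most $Ce^{-cT}$.

1. All but $\eta T$ times are *calm*, meaning that $x_t\le\eta$ and $|Y_t|,|Y'_t|\ge\delta M$.
2. $\sum_t\ln^+(\delta/\hat y_t)\le\eta T$.
3. A given peer is clear at all but $\eta T$ times.
4. For a given adapted sequence of nonempty sets $S_t$, let $\beta_t$ be the fraction of $S_t$ that is not clear. Then
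$$\sum_t\beta_t\le\eta T+3\sum_{\text{restarts }t}\ln(M/|S_t|).$$

*Lemma 10:* For $b,\delta$ as in Lemma 9, there is $\gamma\in(0,1)$ such that the following hold, given $\mathcal F_t$, for every calm $t$ and all $u\ne v$.

1. If $v$ is clear, then with probability at least $\gamma$ it is open to $u$ at time $t+k$.
2. If both are clear, then with probability at least $\gamma$, at time $t+k+1$, the chunk in position $n+1$ is held by $v$ but not by $u$, and $u$ holds a newer chunk.

We will repeat such trials. Suppose that $A_t\in\mathcal F_t$, that $A'_t\subseteq A_t$ lies in $\mathcal F_{t+k+1}$, and that $\mathbb P(A'_t\mid\mathcal F_t)\ge p$ on $A_t$. Azuma's inequality on each residue class modulo $k+1$ gives, for a window of length $T$,
$$\mathbb P\Big(\sum_t\mathbf 1_{A_t}\ge T/2,\ \ \sum_t\mathbf 1_{A'_t}<pT/4\Big)\le Ce^{-cT}, \tag{3}$$
where $C,c$ depend only on $p,k$.

### B. Proof of Theorem 6

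We may assume that $L$ is large. Call an event *negligible* if its probability is at most $Ce^{-cL}$, with constants depending only on $B$ and on constants already fixed.

Call $u$ *$\kappa$-lean* at time $t$ if $K_t(u)\le(1-\kappa)L$. By (2), a peer holds $\kappa L$ or more chunks outside the tail with probability at most $2^{B+1-\kappa L}$. Hence
$$\{u\text{ has at least }2\kappa L\text{ holes but is not }\kappa\text{-lean}\}\ \text{ is negligible.} \tag{4}$$

The proof has four steps.

**Step 1.** We show that, for each $\kappa\in(0,1)$ and each $u$ and $s$,
$$\{u\text{ is }\kappa\text{-lean at time }s\text{ and misses in some slot of }[s,s+L]\}\ \text{ is negligible.} \tag{5}$$

We first prove a coverage property. For each $\rho>0$, outside a negligible event, the following holds at a given time:

> For every set of at least $\kappa L/2$ tail chunks, at most $\rho M$ peers hold none of them.

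The tail chunks occupied position $n_0$ at $L$ consecutive times. Apply Lemma 9 to these times with $\eta=\kappa/12$, and fix $d$ peers. Outside a negligible event, all but $3\eta L=\kappa L/4$ of the times are calm and have at least $d/2$ of these peers clear.

At such a time, by (F1), the conditional probability that none of the $d$ peers downloads position $n_0$ is at most $(1-\delta)^{d/2-1}$. This happens at least $\kappa L/4$ times with probability at most
$$2^L(1-\delta)^{(d/2-1)\kappa L/4},$$
which is at most $2^{-L}$ for a large constant $d$. So it is negligible that $\kappa L/2$ tail chunks are lacked by all $d$ peers. When coverage fails, a uniformly random set of $d$ peers has that property with probability at least $(\rho/2)^d$. This proves coverage.

Next we show that it is negligible for $u$ to stall in slot $t$ with at least $\kappa L-1$ holes. The contact $w_t(u)$ is independent of $\mathcal F_t$, so we may fix it to be $v$. Let $\ell=\lfloor\kappa L/3\rfloor$, and let $O$ be the set of chunks in positions $n+\ell+1,\dots,m-1$ at time $t$. These chunks are in the tail at time $t-\ell$. On our event, $u$ lacks at least $\kappa L/2$ of them throughout $[t-\ell,t]$.

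Apply Lemma 9 afresh with $\eta=1/10$ on $[t-\ell,t-k-1]$, together with Lemma 10(2) and (3). Outside a negligible event, at least $\gamma\ell/5$ chunks enter the tail during $(t-\ell,t]$ while held by $v$, lacked by $u$, and older than the newest chunk of $u$. If $u$ stalls, it has downloaded all of them by time $t$.

These chunks are newer than those in $O$. By (F3), each was downloaded in a *barren* slot: one in which $u$ lacked at least $\kappa L/2$ chunks of $O$ and its contact held none of those. Given coverage at time $t-\ell$, each later slot is barren with conditional probability at most $2\rho$. The probability of $\gamma\ell/5$ barren slots is then at most $2^\ell(2\rho)^{\gamma\ell/5}$, which is at most $2^{-\ell}$ for small $\rho$.

Lemma 1 now shows that missing in a given slot while $\kappa$-lean is negligible. Since $K_t(u)$ cannot increase before a miss, a union bound over the first miss gives (5).

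**Step 2.** Let $\chi^*$ be the chunk that enters the tail at time $0$, so that it is played in slot $L-1$. Write $X_t(\chi)$ for the fraction of peers holding $\chi$, and put $T=\lfloor L/2\rfloor$. We find $\kappa>0$ such that
$$\{X_T(\chi^*)<1/2,\text{ and fewer than }\kappa M\text{ peers are }\kappa\text{-lean at time }0\}\ \text{ is negligible.} \tag{6}$$

Call a chunk *live* at time $t\geq0$ if it was in the tail at time $0$ and its position is at most $m-1$. Define
$$\Psi_t=\sum_{\chi\text{ live}}\ln\frac1{X_t(\chi)}.$$
This potential never increases. It falls by at least $1/M$ for each hole in a live chunk that is filled or ceases to be live.

The *current* chunk is the oldest live chunk with $X_t<1/2$. Let $S_t$ be its set of holders, or the set of all peers if there is no current chunk. Each chunk is current during at most one interval, so $\sum_{\text{restarts}}\ln(M/|S_t|)\le\Psi_0$.

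Use Lemmas 9 and 10 with $\eta=1/20$. Call $t$ *good* if it is calm, a current chunk exists, and $\beta_t\le1/2$. We claim that, at a good time,
$$\mathbb P(\Psi_t-\Psi_{t+k+1}\ge\gamma'\mid\mathcal F_t)\ge\gamma',\qquad\gamma'=\gamma^2/400. \tag{7}$$

Suppose first that at least $M/4$ peers lack some live chunk older than the current one. Choose one such chunk for each such peer $u$. It has at least $M/2$ holders, of which at least $M/4$ are clear. By Lemma 10(1), with probability at least $\gamma/5$, peer $u$ is unserved in slot $t+k$ and contacts a holder that is open to it. By (F2), $u$ then loses a hole in a live chunk between times $t$ and $t+k+1$.

The number of peers that lose such a hole has mean at least $\gamma M/20$. It is therefore at least $\gamma M/40$ with probability at least $\gamma/40$, and (7) follows.

In the other case, there is a set $D$ of at least $M/4$ peers that lack the current chunk and hold every older live chunk. Consider the pairs $(u,v)\in D\times S_t$ for which $v$ is open to $u$ at time $t+k$. Their expected fraction is at least $\gamma/2$, so their fraction is at least $\gamma/4$ with probability at least $\gamma/4$.

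Condition on such a history and on the peer served in slot $t+k$. The number of unserved peers of $D$ that contact a member of $S_t$ open to them is a sum of independent indicators, with mean $\mu\ge\gamma|S_t|/20$. By the Paley–Zygmund inequality, it is at least $\mu/2$ with probability at least $\mu/(4+4\mu)\ge\gamma/100$. By (F2), these peers hold the chunk at time $t+k+1$, unless it is no longer live. Either way, $\Psi$ falls by at least $\ln(1+\gamma/40)$. This proves (7).

Now fix $\alpha=\gamma'^2/(100(k+1))$. Suppose that $\Psi_0\le\alpha L$ and $X_T(\chi^*)<1/2$. By Lemma 9, outside a negligible event, the number of good times in $[0,T)$ is at least
$$T-\eta T-2(\eta T+3\alpha L)\ge T/2.$$
By (3) and (7), outside a further negligible event,
$$\gamma'^2T/4\le\sum_{t=0}^{T-1}(\Psi_t-\Psi_{t+k+1})\le(k+1)\alpha L,$$
which is impossible. Thus $\{\Psi_0\le\alpha L,\ X_T(\chi^*)<1/2\}$ is negligible.

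It remains to bound $\Psi_0$. Apply Lemma 9(2) with $\eta=\alpha/2$, and call its constant $\delta_0$. Each $X_0(\chi)$ is at least the value of $\hat y$ when $\chi$ was in position $n_0$. Also,
$$\ln(1/X)\le(1-X)/\delta_0+\ln^+(\delta_0/X)\qquad(0<X\le1).$$
Outside a negligible event, therefore, $\Psi_0\le\bar h/\delta_0+\alpha L/2$, where $\bar h$ is the average number of holes at time $0$.

Take $\kappa=\alpha\delta_0/8$. By (4) and Markov's inequality, it is negligible that more than $\kappa M$ peers have $2\kappa L$ holes without being $\kappa$-lean. Outside this event, if fewer than $\kappa M$ peers are $\kappa$-lean, then $\bar h\le4\kappa L$ and $\Psi_0\le\alpha L$. This proves (6).

**Step 3.** We now deal with the case of many lean peers. If $\chi^*$ were still scarce shortly before playout, a lean peer could be made to miss it at a small exponential cost in probability. This would contradict (5).

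Keep $\kappa$ from Step 2, and let $c_1$ be the exponent in (5) for this $\kappa$. Take $b,\delta$ from Lemma 9 with $\eta=\kappa/8$. Put $\ell=\lfloor\zeta L\rfloor$ and $t_1=L-1-\ell$, where $\zeta\le1/5$ is chosen below. We show that
$$\{X_{t_1}(\chi^*)<\kappa/4\}\ \text{ is negligible.} \tag{8}$$

Call a peer *exposed* at time $t$ if it was $\kappa$-lean at time $0$, and at time $t$ it is clear and lacks $\chi^*$. On the event in (8), outside a negligible event, (6) gives $\kappa M$ lean peers, and some $t\in[t_1-\ell,t_1)$ is calm. At that time, at least $\kappa M/2$ peers are exposed.

Let $E_{t,v}$ be the event that $v$ is one of at least two exposed peers at time $t$. The probability in (8) is at most a negligible amount plus $\frac2{\kappa M}\sum_{t,v}\mathbb P(E_{t,v})$. So it suffices to show that each $E=E_{t,v}$ is negligible.

On $E$, let $v'$ be the lowest-numbered other exposed peer. Define a law $\mathbb Q$ that differs from $\mathbb P$ only on $E$, and only in the slots $s=t,\dots,L-2$. In these slots, the server chooses uniformly outside $\{v,v'\}$. The peers $v,v'$ choose independent uniform contacts in $Y_s$, or contact each other if $Y_s$ is empty.

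By (F1) and induction, both peers stay clear and neither obtains $\chi^*$. Thus $\mathbb Q$ is a perturbed system, and under it $v$ misses $\chi^*$ on $E$. Moreover,
$$\frac{d\mathbb Q}{d\mathbb P}\le R:=\prod_{s=t}^{L-2}2\hat y_s^{-2}.$$
There are at most $2\ell$ factors, so Lemma 8 gives
$$\mathbb Q(R>e^{c_1L/2})\le C^{2\zeta L}e^{-\theta c_1L/4}.$$
Choose $\zeta$ so that this is at most $e^{-\theta c_1L/8}$. Since $\mathbb Q(E)=\mathbb P(E)$, (5) yields
$$Ce^{-c_1L}\ge\mathbb P(E,\ v\text{ misses }\chi^*)\ge e^{-c_1L/2}\left(\mathbb P(E)-e^{-\theta c_1L/8}\right).$$
Hence $E$ is negligible, and (8) follows.

**Step 4.** Fix any peer $u$, and keep the constants of Step 3. Suppose that $t\in[t_1,L-2-k]$ is calm, $X_t(\chi^*)\ge\kappa/4$, and $u$ lacks $\chi^*$. Then $\chi^*$ has at least $\kappa M/8$ clear holders. By Lemma 10(1), with conditional probability at least $\gamma\kappa/10$, peer $u$ is unserved in slot $t+k$ and contacts a holder that is open to it.

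Suppose that $u$ misses $\chi^*$. By (8), Lemma 9(1) and (3), outside a negligible event it has at least $2\kappa'L$ such contacts, for a constant $\kappa'>0$. By (F2), each of them delivered a chunk older than $\chi^*$. So $u$ had at least $2\kappa'L$ holes at time $t_1$ and then missed. By (4) and (5), applied with $\kappa'$, this is negligible.

Since $L\ge m-\log M-B$, the theorem follows. ∎

## VI. CONCLUSION

We have shown that the exponential advantage of hybrid chunk selection holds in the finite stochastic system. A fixed switch point must be within a constant of $\log M$ to attain the optimal order, but a peer can use its own newest chunk as the switch point instead. Our constants are far from sharp, so the results describe scaling and do not prescribe numerical buffer sizes. The exact decay rates of these policies, and their behavior under churn or upload limits, are left open.

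## APPENDIX

Let $H_t(i)$ be the number of peers holding position $i$ at time $t$.

*Lemma 11:* Let $a_1,\dots,a_{n_0}\ge0$ satisfy $\sum_i2^ia_i\le1/2$. In the original or any perturbed system, every finite set $J$ of times satisfies
$$\mathbb E\exp\Big(\sum_{t\in J}\sum_ia_iH_t(i)\Big)\le e^{|J|/2}.$$

*Proof:* Given the past and the served peer, the non-exempt peers act independently. Each downloads at most one chunk, and downloads position $i$ with probability at most $H_t(i)/(M-1)$. At most $M-1$ peers lack that chunk. So, for $\theta_i\ge0$ and $f(\theta)=\theta+e^\theta-1$,
$$\mathbb E\Big[\exp\sum_{i<n_0}\theta_iH_{t+1}(i+1)\,\Big|\,\mathcal F_t\Big]\le\exp\sum_{i<n_0}f(\theta_i)H_t(i).$$

For each chunk $\chi$, put $a_{\chi,i}=a_i\mathbf 1\{\chi+i-1\in J\}$ and $A_\chi=\sum_i2^ia_{\chi,i}\le1/2$. Define $\theta_{\chi,n_0+1}=0$ and $\theta_{\chi,i}=a_{\chi,i}+f(\theta_{\chi,i+1})$. Conditioning backward in time bounds the desired expectation by $\exp\sum_\chi\theta_{\chi,1}$.

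Since $f(\theta)\le2\theta(1+\theta/2)$ on $[0,1]$, backward induction gives
$$2^i\theta_{\chi,i}\le A_\chi\prod_{j>i}(1+2^{-j-1})\le2A_\chi\le1.$$
Hence $\sum_\chi\theta_{\chi,1}\le\sum_\chi A_\chi\le|J|/2$. ∎

### A. Proof of Lemma 8

Identify each time in $J$ with the chunk then in position $n_0$. When $\chi$ is in position $i$, let $y_\chi(i)$ be the fraction of peers whose newest chunk is $\chi$. Let $z_\chi(i)$ be the fraction that hold neither $\chi$ nor anything newer.

Put $r=\lfloor0.1\log M\rfloor$ and $i_1=n_0-r$, and define
$$W_\chi=2^r(1-z_\chi(i_1)),\qquad V_\chi=2^ry_\chi(i_1).$$
Let $U_\chi=\min\{\max(1,1/V_\chi),M^{0.1}\}$ if $W_\chi\le0.01\ln M$, and let $U_\chi=1$ otherwise. Lemma 11, with $a_i=2^{r-1}/M$ for $i\le i_1$, gives
$$\mathbb E\exp\Big(\tfrac12\sum_{\chi\in J}W_\chi\Big)\le e^{|J|/2}. \tag{9}$$

*The last $r$ positions.* Call a slot *regular* if every chunk then in a position $i<n_0$ satisfies
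$$z(i+1)\ge z(i)^2-M^{-0.4},\qquad y(i+1)\ge2z(i)y(i)-M^{-0.4}.$$
Leave aside the at most three served or exempt peers. A peer counted by $z$ stays so if it contacts another such peer. By (F1), a contact in either direction between the groups counted by $z$ and $y$ leaves the caller in the latter group. Hoeffding's inequality shows that a slot is irregular with conditional probability at most $2Ne^{-M^{0.2}}$.

Let $R_\chi$ count the irregular slots while $\chi$ moves from position $i_1$ to $n_0$. At most $r|J|$ slots are involved, each for at most $r$ chunks. Thus
$$\mathbb E\,M^{\sum_{\chi\in J}R_\chi}\le\left(1+2NM^re^{-M^{0.2}}\right)^{r|J|}\le2^{|J|}. \tag{10}$$

Suppose that $R_\chi=0$, $W_\chi\le0.01\ln M$ and $V_\chi\ge M^{-0.1}$. Induction gives
$$z_\chi(i_1+j)\ge\exp(-2W_\chi2^{j-r})-2^jM^{-0.4}\qquad(0\le j\le r).$$
The exponential is at least $M^{-0.02}$, so $\prod_{j<r}z_\chi(i_1+j)\ge\frac12e^{-2W_\chi}$. Therefore
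$$y_\chi(n_0)\ge\tfrac12V_\chi e^{-2W_\chi}-M^{-0.3}\ge\tfrac14V_\chi e^{-2W_\chi}.$$
Using $\hat y\ge1/M$ in the remaining cases, we always have
$$1/\hat y\le4\,e^{100W_\chi}\,U_\chi^{10}\,M^{R_\chi}. \tag{11}$$

*The first $i_1$ positions.* Put $\xi=M^{-0.05}$, and call $\chi$ *sparse* in position $i$ if $1-z_\chi(i)\le\xi$. If $W_\chi\le0.01\ln M$, then $\chi$ is sparse in every position up to $i_1$.

Consider any set of sparse chunks in positions below $i_1$ at time $t$. Let $G_\chi$ and $G'_\chi$ count the peers whose newest chunk is $\chi$ at times $t$ and $t+1$. We claim that, for $s_\chi\in[0,1]$,
$$\mathbb E\Big[\prod_\chi s_\chi^{G'_\chi}\,\Big|\,\mathcal F_t\Big]\le\prod_\chi\phi(s_\chi)^{G_\chi}, \tag{12}$$
where $\phi(s)=\psi(s)e^{-(1-3\xi)(1-s)}$ and $\psi(s)=1-(1-2\xi)(1-s)$.

Condition on the served peer. Let $p_{u\chi}$ be the probability that $u$ ends the slot with newest chunk $\chi$. Peer $u$ contributes the factor
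$$1-\sum_\chi p_{u\chi}(1-s_\chi)\le\prod_\chi\big(1-p_{u\chi}(1-s_\chi)\big).$$
An unserved peer counted by $G_\chi$ has $p_{u\chi}\ge1-2\xi$. By (F1), at least $(1-2\xi)M$ other peers have $p_{u\chi}\ge G_\chi/M$. The served peer removes at most one factor $\psi(s_\chi)$, and $\psi\ge2\xi$. Averaging over the served peer therefore costs at most
$$1+\sum_\chi\frac{G_\chi(1-s_\chi)}{2\xi(M-2)}\le\exp\Big(\xi\sum_\chi G_\chi(1-s_\chi)\Big).$$
This proves (12). Writing $\phi_j$ for the $j$th iterate of $\phi$, backward conditioning gives
$$\mathbb E\prod_{\chi\in J}\mathbf 1\{W_\chi\le0.01\ln M\}\,s_\chi^{My_\chi(i_1)}\le\prod_{\chi\in J}\phi_{i_1-1}(s_\chi). \tag{13}$$

The function $\phi$ generates a Galton–Watson process with offspring mean $2-5\xi$ and variance at most 2. For $j\le N$, its $j$th generation has mean at least $2^{j-1}$ and second moment $O(4^j)$. By Paley–Zygmund, $\phi_j(e^{-2^{-j}})\le s_0$ for an absolute constant $s_0\in[1/2,1)$.

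On $[0,s_0]$ we have $\phi(s)\le\lambda(s+2\xi)\le s_0$, where $\lambda=e^{-(1-s_0)/2}<1$. It follows that $\phi_{j+l}(e^{-2^{-j}})\le\lambda^l+C\xi$.

Let $0\le l\le0.1\log M$ be an integer, so that $\xi\le2^{-l/2}$. The event $V_\chi\le2^{-l-b-2}$ implies $My_\chi(i_1)\le2^j$ for $j=i_1-1-l$. Use $s_\chi=e^{-2^{-j}}$ in (13), with a separate $l$ for each chunk and on any subset of $J$. Markov's inequality gives constants $C,\theta_1>0$ such that
$$\mathbb P(U_\chi\ge u_\chi\text{ for all }\chi\in J)\le\prod_{\chi\in J}Cu_\chi^{-\theta_1}\qquad(u_\chi\ge1).$$
Summing over dyadic ranges gives $\mathbb E\prod_\chi U_\chi^{\theta_1/2}\le C^{|J|}$, with a larger $C$. This bound, (9)–(11) and Hölder's inequality prove the lemma with $\theta=\min(1/600,\theta_1/60)$. ∎

### B. Proof of Lemma 9

Put
$$g_t(u)=\max(n_0+1-\nu_t(u),0),\qquad\omega_t=\frac1M\sum_u\left(2^{g_t(u)/2}-1\right).$$
A peer is clear exactly when $g_t(u)=0$, so $x_t\le3\omega_t$. Lemma 11 applies with $a_i=2^b2^{(n_0+1-i)/2}/(10M)$. It shows that $\sum_t\omega_t\le10\cdot2^{-b}T$, except with probability $e^{-T/2}$. Choose $b$ so that this bound gives
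$$\sum_t\omega_t\le\eta^2T/100. \tag{14}$$
Then $x_t>\eta$ at no more than $\eta T/3$ times.

Expanding the product and using Lemma 8, we get
$$\mathbb E\exp\Big(\theta\sum_t\ln^+\frac{e\delta}{\hat y_t}\Big)\le\mathbb E\prod_t\left(1+(e\delta/\hat y_t)^\theta\right)\le\left(1+C(e\delta)^\theta\right)^T.$$
For small $\delta$, the sum of logarithms is thus at most $\eta T/3$, except with exponentially small probability. Each time with $|Y_t|<\delta M$ contributes at least 1 to this sum. The same argument with $b+1$ handles $Y'_t$. This proves parts 1 and 2.

For the remaining parts, let $\bar g_t$ be the average of $g_t$ over $S_t$, and put
$$I_t=\frac1{|S_t|}\Big(\sum_{v\in S_t}g_t(w_t(v))+\sum_{u\notin S_t:\,w_t(u)\in S_t}g_t(u)+n_0\mathbf 1\{\text{a member of }S_t\text{ is served}\}\Big).$$
In each slot, a positive value of $g$ falls by one unless the peer receives a newer chunk. A peer that downloads a tail chunk does not increase its $g$. Hence $\bar g_{t+1}\le\bar g_t-\beta_t+I_t$ whenever $t+1$ is not a restart. Also $\beta_t\le\bar g_t$ always. Telescoping gives
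$$\sum_t\beta_t\le\sum_{\text{restarts}}\bar g_t+\sum_tI_t. \tag{15}$$

Given $\mathcal F_t$, the contributions of the different peers and of the server to $I_t$ are independent. Use $2^{g/(2|S_t|)}-1\le(2^{g/2}-1)/|S_t|$, and note that some peer has $g_t=n_0$. The three parts of $I_t$ then contribute factors of at most $e^{2\omega_t}$, $e^{2\omega_t}$ and $e^{\omega_t}$ to $\mathbb E[2^{I_t/2}\mid\mathcal F_t]$.

So the partial products of $2^{I_t/2}e^{-5\omega_t}$ form a supermartingale. Except with probability $e^{-\eta T/12}$,
$$\sum_tI_t\le15\sum_t\omega_t+\eta T/4. \tag{16}$$

Jensen's inequality gives $2^{\bar g_t/2}\le1+\omega_tM/|S_t|$, and hence $\bar g_t\le3\ln(M/|S_t|)+3\omega_t$. With (14)–(16), this proves part 4.

For part 3, take $S_t=\{u\}$. There is one restart, and by (2) its term in (15) exceeds $\eta T/2$ with probability at most $2^{1-\eta T/2}$. ∎

### C. Proof of Lemma 10

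Let $F$ be the set of peers that are clear at time $t$, so that $|F|\ge3M/4$. Define the *ancestors* of a peer $v$ at time $t+j$ by
$$\mathcal A_{t+j}=\{v\},\qquad \mathcal A_s=\mathcal A_{s+1}\cup w_s(\mathcal A_{s+1}).$$
If no ancestor is served in these slots, then every chunk that $v$ holds at time $t+j$ was held at time $s$ by a member of $\mathcal A_s$, for each $s\in[t,t+j]$.

Reveal these contacts backward in time. There are fewer than $2^j$ of them. Each lies in $F$, and avoids one prescribed peer, with conditional probability at least $1/2$. In both constructions below, we also require that the server avoid $u$, $v$ and all ancestors in the slots involved. This has conditional probability at least $1/2$ for large $M$.

For part 1, require every contact in the ancestry of $v$ at time $t+k$ to lie in $F\setminus\{u\}$. If $u$ is clear, also require $w_t(u)\in Y_t$. At time $t+k$, all chunks of $v$ are then beyond position $n_0+k=n$, while $u$ holds one in a position at most $n$.

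For part 2, require $w_t(v)\in Y_t$ and $w_t(u)\in Y'_t$. Require every other contact in the ancestry of $u$ at time $t+k+1$ to lie in $F\setminus\{v\}$. Let $\chi$ be the chunk in position $n_0$ at time $t$. By (F1), in slot $t$ peer $v$ downloads $\chi$ and peer $u$ downloads $\chi+1$. No member of $\mathcal A_{t+1}$ holds $\chi$ at time $t+1$, so $u$ lacks it at time $t+k+1$.

Both events have probability at least $\gamma=\delta^2\,2^{-2^{k+1}-1}$. ∎
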